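# The Minimum Headway Time of a Platoon of Adaptive Cruise Control Vehicles with Frequency-Dependent Acceleration Feedback

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The limits of frequency-dependent acceleration feedback are determined for a linear platoon of identical adaptive cruise control vehicles. The powertrain response is assumed to be known and to consist of a dead time $\tau$ and a general minimum-phase factor. All stable, causal feedback filters are allowed. For given spacing and relative-velocity gains, a string-stabilizing filter exists if and only if the headway time $h$ exceeds a critical value $h_*$ (possibly infinite). This value is given by a variational formula and depends only on the step response up to time $2\tau$. If the magnitude of the powertrain response does not increase with frequency, every string-stable design has $h>(1+\Theta)\tau$. The constant $\Theta$ is fixed by the ground state of the logarithmic Laplacian on an interval and lies between 0.300 and 0.309. The bound is sharp for a pure dead time. With an added first-order lag, however long, any $h>(1+2\Theta)\tau$ is attainable. If the filter may be tuned to the car number $n$, the least integrated squared acceleration after a speed change $\Delta v$ is asymptotically $4(\Delta v)^2/[\pi^2 n(h-h_*)]$.

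**Keywords:** adaptive cruise control, string stability, acceleration feedback, dead time, logarithmic Laplacian

## 1. Introduction

The smallest headway time at which a platoon of adaptive cruise control (ACC) vehicles is string stable depends on the response of the powertrain. This dependence has been examined for many control algorithms (Zhou and Peng, 2005; Xiao and Gao, 2011; Davis, 2012; Bekiaris-Liberis et al., 2018). For a dead time $\tau$, the value $2\tau$ has been obtained for the usual algorithm without acceleration feedback, even with uncertain delay (Ma et al., 2025), and for a delayed spacing policy (Wijnbergen et al., 2025). Bode integrals give restrictions that do not depend on a particular algorithm (Seiler et al., 2004; Middleton and Braslavsky, 2010). In the present problem the usual integral gives only $h>\tau$.

Davis (2013) considered a general powertrain response. He found that a small acceleration-feedback gain reduces disturbances quickly but raises a secondary peak in the transfer function. He then showed by example that a frequency-dependent gain can lower the peak while leaving the zero-frequency gain unchanged. However, the gain and phase of a causal filter cannot be chosen independently. This paper asks when the secondary peak can be brought below 1 by some stable, causal filter, and what the best filter achieves. I am not aware of an earlier answer to either question.

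The method is to take the logarithm of the transfer function, as Ganesh and Pearson (1986) did in designing stable controllers. Gumussoy and Özbay (2009) extended their approach to delay systems that impose finitely many interpolation conditions. A dead time imposes a continuum of conditions, which leads to an extension problem of the kind studied by Krein (see Krein and Langer, 2014).

The model is described in Sec. 2. The critical headway is derived in Sec. 3, and Sec. 4 shows that any larger headway can be used. The constant $\Theta$ is introduced and bounded in Sec. 5. In Sec. 6 the remaining gains are optimized. Sec. 7 gives the best possible disturbance reduction, and Sec. 8 contains the conclusions.

## 2. Filtered feedback

Following Davis (2013), the desired acceleration is

$$a^d=\beta[x_{lead}-x-D]-\beta hv+k[v_{lead}-v]-\tilde\xi*a .\tag{1}$$

Here $h,k,\beta>0$, and the sensitivity is $\alpha=\beta h$. A *filter* means a stable, causal one: the Laplace transform $\xi(s)$ of $\tilde\xi$ is bounded and analytic for $\mathrm{Re}\,s>0$ and real for real $s$. Constant gains are included.

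The step response $g(t)$ of the powertrain is assumed to satisfy

$$\Lambda(s)=\int e^{-st}dg(t)=e^{-\tau s}\Lambda_0(s),\qquad \tau>0,\quad \Lambda_0(0)=1. \tag{2}$$

Throughout, $\Lambda_0$ is minimum phase in the following sense. It is analytic on $\mathrm{Re}\,s\ge0$, and for some $r\geq 0$ the quantity $|1+s|^r|\Lambda_0(s)|$ lies between two positive constants there. Every proper rational function with all poles and zeros in $\mathrm{Re}\,s<0$ qualifies.

The transfer function from one vehicle to the next is $G=e^{-\tau s}/X$, where

$$X_0=\frac{s^2}{(ks+\beta)\Lambda_0},\qquad \frac{X}{X_0}=1+e^{-\tau s}\Lambda_0\left[\xi+\frac{(k+\beta h)s+\beta}{s^2}\right].\tag{3}$$

The platoon is *string stable* if $|G|\le1$ throughout $\mathrm{Re}\,s>0$. Define

$$\lambda(\omega)=-\ln|G(i\omega)|,\qquad \ell(\omega)=\ln|X_0(i\omega)|=\ln\frac{\omega^2}{\sqrt{k^2\omega^2+\beta^2}\,|\Lambda(i\omega)|}.\tag{4}$$

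The function $\ell$ does not involve $\xi$ or $h$. Integrals over $\omega$ run over the real line unless limits are shown, $\hat u(\omega)=\int ue^{-i\omega t}dt$, and $\|u\|$ is the $L^2$ norm.

## 3. Critical headway

Suppose the platoon is string stable. Then $X$ has no zeros in $\mathrm{Re}\,s>0$, and $|1/X|\le e^{\tau\,\mathrm{Re}\,s}$. By Eq. (3), $X/X_0\to1$ uniformly as $\mathrm{Re}\,s\to\infty$. Hence $1/X$ is bounded, and the maximum principle gives $|X|\ge1$.

It follows that $0\le\ln|X|\le C\ln(2+|s|)$, so $\ln|X|$ is the Poisson integral of $\lambda$. For real $s>0$,

$$\frac{\ln|X(s)|}{s}=\frac1\pi\int\frac{\lambda\,d\omega}{s^2+\omega^2}.$$

Since $X=1+(h-\tau)s+O(s^2)$, the limit $s\to0$ gives the Bode integral

$$\frac1\pi\int\frac{\lambda}{\omega^2}\,d\omega=h-\tau.\tag{5}$$

The dead time imposes further conditions. Call a real continuous function $m$ a *weight* if $\int|m|\ln(2+|\omega|)d\omega<\infty$ and its Fourier transform vanishes outside $[-\tau,\tau]$. For every weight,

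$$\int\lambda m\,d\omega=\int\ell m\,d\omega.\tag{6}$$

The proof is the contour argument used for sensitivity integrals (compare Freudenberg and Looze, 1987). The function $R=\ln(X/X_0)$ satisfies

$$|\mathrm{Re}\,R|\le C(1+|\ln|s||),\qquad |R|\le Ce^{-\tau\,\mathrm{Re}\,s}\ \text{ for large }\mathrm{Re}\,s.\tag{7}$$

First let $m(\omega)=\tilde m(i\omega)$, where $\tilde m(s)=\int f(t)e^{st}dt$ and $f$ is smooth with compact support in $(-\tau,\tau)$. On vertical strips in $\mathrm{Re}\,s\geq0$, $\tilde m$ decays faster than any power, while $R(\epsilon+s)$ grows at most polynomially for $\epsilon>0$. The integral of $R(\epsilon+s)\tilde m(s)$ along the imaginary axis can therefore be moved to $\mathrm{Re}\,s\to\infty$, where it vanishes by Eq. (7). Taking the real part and letting $\epsilon\to0$ gives Eq. (6) by dominated convergence. A general weight is a limit of these in $L^1((1+|\ln|\omega||)d\omega)$, obtained by contracting and mollifying its transform.

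Let $I=[-\tau/2,\tau/2]$. Let $\mathcal H$ be the space of real functions $u$, vanishing outside $I$, with

$$\|u\|_{\mathcal H}^2=\int\ln(2+|\omega|)|\hat u|^2d\omega<\infty .$$

This space embeds compactly in $L^2$, and smooth functions supported in the interior of $I$ are dense in it. With $p_0$ the uniform probability density on $I$, define *test functions* by

$$E=c\,\hat p_0+i\omega\hat u,\qquad c\in\mathbb R,\quad u\in\mathcal H.\tag{8}$$

Then $E(0)=c$. By the Paley–Wiener theorem,

$$m_E=\frac{c^2-|E|^2}{\omega^2}=c^2\,\frac{1-\hat p_0^2}{\omega^2}+2c\,\hat p_0\,\frac{\mathrm{Im}\,\hat u}{\omega}-|\hat u|^2\tag{9}$$

is a weight. It also satisfies $|m_E|\le C(c^2+\|u\|^2)$. Define the continuous quadratic forms

$$Q(u)=\frac1{2\pi}\int\ell|\hat u|^2d\omega,\qquad J(E)=\frac1\pi\int\ell\,m_E\,d\omega,\qquad B(E)=(h-\tau)c^2-J(E).\tag{10}$$

Eqs. (5) and (6) combine to give

$$\frac1\pi\int\lambda\frac{|E|^2}{\omega^2}d\omega=B(E).\tag{11}$$

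The right side does not depend on the filter. The left side is positive for $E\neq0$, because $E$ is entire and $\lambda\ge0$ does not vanish almost everywhere ($X$ is unbounded). Taking $c=0$ shows that string stability requires

$$Q(u)>0\quad\text{for all nonzero }u\in\mathcal H.\tag{12}$$

Now $Q$ is a positive multiple of $\|u\|^2_{\mathcal H}$ plus a form that is bounded on $L^2$. By compactness, Eq. (12) implies $Q(u)\ge\epsilon\|u\|_{\mathcal H}^2$ for some $\epsilon>0$. For $c=1$, $J$ is an affine function of $u$ minus $2Q(u)$, so it has a unique maximizer $E_*$. I define the critical headway by

$$h_*=\tau+J(E_*)\tag{13}$$

if Eq. (12) holds, and by $h_*=\infty$ otherwise. In the first case, completing the square gives

$$B(cE_*+i\omega\hat u)=(h-h_*)c^2+2Q(u).\tag{14}$$

Thus $B$ is positive definite exactly when $h>h_*$. It then exceeds a positive multiple of $c^2+\|u\|^2$ in the coordinates of Eq. (8). In particular, **string stability requires $h>h_*$.**

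There is also a formula in the time domain. Let $K(t)=\pi^{-1}\int\ell(\omega)(1-\cos\omega t)\,\omega^{-2}d\omega$. The Poisson formula for $\ln|X_0|$ gives

$$\int_0^\infty K(t)e^{-st}dt=\frac{\ln X_0(s)}{s^2}.\tag{15}$$

The transforms $\hat p$ of real $p\in L^2(I)$ form a dense set of test functions, and $J(\hat p)=\iint K(t-t')p(t)p(t')\,dt\,dt'$. Therefore, when Eq. (12) holds,

$$h_*=\tau+\sup_{\int_I p=1}\iint K(t-t')\,p(t)\,p(t')\,dt\,dt',\tag{16}$$

where $p$ may change sign.

Suppose two step responses of the assumed type agree for $t<2\tau$. Their functions $\ln X_0$ then differ by $O(s^re^{-\tau s})$ as real $s\to\infty$. By Eq. (15) and the support theorem for Laplace transforms, their kernels $K$ agree on $[0,\tau]$. They consequently have the same $J$, $Q$ and $h_*$.

## 4. Construction of the filter

I now prove the converse, in a slightly stronger form that is needed in Sec. 7. Let $\psi\ge0$ be even, bounded, continuous and zero near $\omega=0$. Assume that

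$$B(E)>\frac1\pi\int\psi\frac{|E|^2}{\omega^2}d\omega\quad\text{for every test function }E\ne0.\tag{17}$$

For $\psi=0$ this is the condition $h>h_*$. Given any $t_2>0$, I show that there is a string-stable design with $\lambda\ge\psi$ and $\lambda=t_2^2\omega^2+\cdots$ near zero.

Let $R$ be the Laplace transform of a smooth real function $\rho$ that is supported in $(\tau,\infty)$ and equals $2/t$ for large $t$. Then $R+2\ln s$ is entire, as is seen by differentiating it. Integration by parts gives

$$|R(s)|\le C_j|s|^{-j}e^{-\tau\,\mathrm{Re}\,s},\qquad \mathrm{Re}\,s\geq 0,\quad j=1,2,\ldots\tag{18}$$

Hence $P=\ln X_0+R$ is analytic on the closed half-plane. By adjusting three moments of a compactly supported addition to $\rho$, one can arrange that

$$P(s)=(h-\tau)s-t_2^2s^2+O(s^3).\tag{19}$$

Fix one such function $P_1$, and put $\lambda_1=\mathrm{Re}\,P_1(i\omega)$. Although $\lambda_1$ may change sign, $\lambda_1/\omega^2$ is integrable and Eq. (7) holds. The derivations of Eqs. (5), (6) and (11) therefore apply to $\lambda_1$.

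Further functions of the same kind are $P=P_1+s^3Y$, where $Y$ is the Laplace transform of a real $y\in C_c^\infty(\tau,\infty)$. Put

$$f_y(\omega)=w(\omega)\,\frac{\mathrm{Re}\,P(i\omega)-\psi(\omega)}{\omega^2},\qquad w=\frac{1+\omega^2}{\ln(2+\omega^2)}.$$

Each $f_y$ is continuous on $[0,\infty]$, with the positive end values $t_2^2/\ln2$ and $(1+r)/2$.

Suppose no $f_y$ is strictly positive. The Hahn–Banach theorem then gives a probability measure $\nu$ on $[0,\infty]$ with $\int f_y\,d\nu\le0$ for all $y$. After any atoms at $0$ and $\infty$ are removed, $\nu$ is still nonzero and still satisfies this inequality. Let $\sigma$ be the even extension of $w\,d\nu$.

An affine function of $y$ that is bounded above is constant. Hence $\int i\omega\hat y\,d\sigma=0$ for all $y$, and the even distribution $\hat\sigma$ is constant on $|t|>\tau$. By the Paley–Wiener–Schwartz theorem, $\sigma$ is a point mass at zero plus $\Sigma(\omega)d\omega$, where $\Sigma$ is entire of exponential type at most $\tau$. The point mass is zero by construction. So $\Sigma$ is even, nonnegative and nonzero, and $\int\Sigma/w\,d\omega<\infty$.

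Akhiezer's theorem (Boas, 1954, Sec. 7.5) concerns an entire function of type at most $\tau$ that is nonnegative on the real axis and satisfies $\int\ln^+\Sigma/(1+\omega^2)\,d\omega<\infty$. It states that $\Sigma=|Z|^2$ on the real axis, with $Z$ entire of type at most $\tau/2$. Write $Z=E_1+iE_2$ with $E_j(-\omega)=\overline{E_j(\omega)}$. Since $\Sigma$ is even, $\Sigma=|E_1|^2+|E_2|^2$.

The Paley–Wiener theorem and the integrability of $\Sigma/w$ show that $[E_j-E_j(0)\hat p_0]/(i\omega)$ is the transform of an element of $\mathcal H$. Each $E_j$ is thus a test function. Eqs. (11) and (17) give

$$0\ge\int(\lambda_1-\psi)\frac{\Sigma}{\omega^2}d\omega=\sum_{j=1,2}\left[\pi B(E_j)-\int\psi\frac{|E_j|^2}{\omega^2}d\omega\right]>0,$$

which is a contradiction. Consequently there are $y$ and $\epsilon>0$ with

$$\mathrm{Re}\,P(i\omega)\ge\psi(\omega)+\epsilon\min(\omega^2,1).\tag{20}$$

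Setting $X=e^P$ in Eq. (3) determines the filter:

$$\xi=\frac{e^R-1}{\Lambda}-\frac{(k+\beta h)s+\beta}{s^2}=\frac{(ks+\beta)(e^{\tau s+P}-1)-\beta hs}{s^2}-\frac1\Lambda.\tag{21}$$

The first form and Eq. (18) show that $\xi\to0$ at infinity. The second form and Eq. (19) show that $\xi$ is analytic at the origin, with

$$\xi(0)=\frac h2(\alpha+2k)-1-\beta t_2^2.\tag{22}$$

The filter is therefore stable and causal.

It can also be given a finite memory. By polynomial approximation in the disk, $\xi$ is a uniform limit of real polynomials in $1/(1+s)$ without constant term. Their kernels can be approximated in $L^1$ by smooth kernels of finite duration, and a small correction restores $\xi(0)$.

A change $\delta\xi$ multiplies $X$ by $1+\Lambda e^{-R}\delta\xi$, and $|\Lambda e^{-R}|\le C\min(|s|^2,1)$. If $\sup|\delta\xi|$ is small, $1/X$ remains bounded on the closed half-plane and Eq. (20) holds for $\lambda$ with $\epsilon/2$ in place of $\epsilon$. The maximum principle gives $|G|\le1$. The characteristic function $(ks+\beta)\Lambda_0X$ of an individual vehicle has no zeros in the closed half-plane. This proves the following.

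**Result 1.** *For the response of Sec. 2 and given $k,\beta>0$, a string-stabilizing filter exists if and only if $h>h_*$. The value $h_*$ depends on $g(t)$ only for $t<2\tau$. If $h>h_*$, the filter can be chosen with a smooth kernel of finite duration, with $|G(i\omega)|<1$ for $\omega\ne0$, and with any prescribed zero-frequency gain $\xi(0)<\frac h2(\alpha+2k)-1$.*

The last inequality is Eq. (23) of Davis (2013). The lower limit that the secondary peak places on a constant gain is therefore removed completely whenever any filter gives string stability.

## 5. A universal constant

In this section and the next, time is measured in units of $\tau$, so that $I=[-\frac12,\frac12]$. Define $k_c$ by

$$\ln k_c=\min_{u\in\mathcal H,\ \|u\|=1}\frac1{2\pi}\int\ln|\omega|\,|\hat u|^2d\omega.\tag{23}$$

This is half the lowest Dirichlet eigenvalue of the logarithmic Laplacian on $I$ (Chen and Weth, 2019). The minimum is attained by compactness.

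The basic properties of the minimizer follow from

$$\ln|\omega|=\frac12\int_0^\infty\left(e^{-z}-e^{-z\omega^2}\right)\frac{dz}{z},$$

since $e^{-z\omega^2}$ is the transform of a Gaussian. If $u$ changes sign, replacing it by $|u|$ strictly lowers the form in Eq. (23). The minimizer is therefore unique up to a factor. By the Riesz rearrangement inequality it is even and nonincreasing in $|t|$. Denote it by $\phi\geq0$, normalized so that $\int\phi=1$, and put $\Phi=\hat\phi$.

Let $Q_c$, $J_c$ and $K_c$ be the quantities of Sec. 3 formed with $\ell_c=\ln(|\omega|/k_c)$. Eq. (15) with $X_0=s/k_c$ gives

$$K_c(t)=|t|(1-\kappa-\ln|t|),\qquad\kappa=\gamma_E+\ln k_c,\tag{24}$$

where $\gamma_E$ is Euler's constant. I define

$$\Theta=J_c(\Phi)=\iint K_c(t-t')\,\phi(t)\,\phi(t')\,dt\,dt'.\tag{25}$$

The form $Q_c$ is nonnegative and $\phi$ is in its null space. The cross term in $J_c(\Phi+i\omega\hat u)$ is $4Q_c(\phi,U)$, where $U\in\mathcal H$ is the primitive of the odd part of $u$. This term vanishes, so

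$$J_c(\Phi+i\omega\hat u)=\Theta-2Q_c(u).\tag{26}$$

Thus $\Theta$ is the maximum of $J_c$ for $c=1$. The absence of a cross term also shows that $K_c*\phi$ is constant on $I$.

To bound $\kappa$, I use the integral representation of Chen and Weth (2019). On an interval of unit length it makes $\kappa$ the lowest eigenvalue of

$$Au=\frac12\int_I\frac{u(t)-u(t')}{|t-t'|}dt'+Wu,\qquad W=-\tfrac12\ln(\tfrac14-t^2)\ge\ln2.\tag{27}$$

The integral term has as eigenfunctions the Legendre polynomials $L_j$ of argument $2t$, with eigenvalues $\sum_{i=1}^j1/i$ (Tuck, 1964). Hence $A\ge1+\ln2$ on odd functions, and the second even eigenvalue is at least $\frac32+\ln2$.

The norms are $\|L_j\|^2=1/(2j+1)$. For even $j$, the required integrals $W_{ij}=\int_IL_iL_jW\,dt$ are

$$W_{00}=1,\quad W_{22}=\frac{41}{150},\quad W_{0j}=\frac1{j(j+1)}\ \ (j\ge2),\quad W_{2j}=\frac1{(j-2)(j+3)}\ \ (j\ge4).$$

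Take $f=L_0-\frac12L_2$, so that $\|f\|^2=21/20$. Then $\langle Af,L_0\rangle=11/12$ and $\langle Af,L_2\rangle=-3/25$, while $0\le\langle Af,L_j\rangle\le1/[2j(j+1)]$ for even $j\ge4$. The Rayleigh quotient is $\bar\kappa=293/315$, and

$$\|Af\|^2\le\frac{121}{144}+\frac9{125}+\frac14\left(\frac{31}{36}-\frac{\pi^2}{12}\right)<0.922.$$

The variance $V=\|Af\|^2/\|f\|^2-\bar\kappa^2$ is thus below 0.013. Temple's inequality (Reed and Simon, 1978, Theorem XIII.5), applied to even functions, gives $\kappa\ge\bar\kappa-V/(\frac32+\ln2-\bar\kappa)$. Therefore

$$0.919<\kappa<0.931.\tag{28}$$

As a check, the finite-element calculation of Hernández-Santamaría et al. (2023) corresponds to $k_c\approx1.418$, or $\kappa\approx0.926$.

To bound $\Theta$, expand about the uniform density:

$$J_c(\hat p_0+i\omega\hat u)=\frac{11}{18}-\frac\kappa3-2\langle b,u\rangle-2Q_c(u).$$

Here $b(t)=K_c(t+\frac12)-K_c(t-\frac12)$ on $I$. This function is odd, and direct integration gives

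$$\|b\|^2=\frac13\left(\kappa-\frac56\right)^2+\frac{\pi^2}{18}-\frac{59}{108}<0.0052.$$

Since $Q_c(u)\ge(1+\ln2-\kappa)\|u_{odd}\|^2$, maximizing over $u$ gives

$$0\le\Theta-\left(\frac{11}{18}-\frac\kappa3\right)\le\frac{\|b\|^2}{2(1+\ln2-\kappa)}<0.0035 .$$

Together with Eq. (28), this yields

$$0.300<\Theta<0.309.\tag{29}$$

## 6. Minimum headway

A single weight gives a bound for all values of $k$ and $\beta$. Let

$$m=\frac{1-\Phi^2}{\omega^2}-q\,\Phi^2,\qquad M(\omega)=\int_\omega^\infty m\,d\omega',\tag{30}$$

with $q$ chosen so that $M(0)=0$. Because $Q_c(\phi)=0$, this weight has $\pi^{-1}\int\ell_cm\,d\omega=\Theta$. The main step is to show that $M(\omega)\ge0$ for $\omega\ge0$. Four facts are needed.

*(a) The value of $q$.* If $p\in L^2(I)$ has integral 1 and primitive $F(t)=\int_{-1/2}^tp$, then

$$\frac1\pi\int\frac{1-|\hat p|^2}{\omega^2}d\omega=\iint|t-t'|\,p(t)p(t')\,dt\,dt'=2\int_IF(1-F)\,dt.\tag{31}$$

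For $p=\phi$, symmetry and monotonicity give $|F-\frac12|\ge|t|$, so the right side is at most $\frac13$. Since $\|\phi\|\ge1$, it follows that $0<q\le\frac16$.

*(b) The height of $\phi$.* Write $\phi(t)=\int1_{\{|t|<x\}}\,d\mu(x)$, where $\mu\geq0$ is a measure on $(0,\frac12]$ with $\int2x\,d\mu=1$. The derivative of $K_c*\phi$ vanishes at $t=\epsilon$, so

$$\int\frac{K_c(x+\epsilon)-K_c(x-\epsilon)}{2\epsilon}\,d\mu(x)=0.$$

For small $\epsilon$, the integrand is nonnegative when $x<e^{-\kappa}/2$ and uniformly bounded elsewhere. Fatou's lemma gives $\int(-\kappa-\ln x)\,d\mu\le0$. Since $-\kappa-\ln x\ge1-e^\kappa x$, the total mass satisfies $|\mu|\le e^\kappa/2<1.27$.

*(c) The zeros of $\Phi$.* All zeros are real, by an argument familiar for Toeplitz matrices (see Makhoul, 1981). A nonreal zero $z_0$ would make $\Phi(\omega)(\omega-\bar z_0)/(\omega-z_0)$ the transform of a complex minimizer of Eq. (23). Its real and imaginary parts would both be multiples of $\phi$, which is impossible.

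Moreover, $\Phi=\int2\omega^{-1}\sin(\omega x)\,d\mu(x)$ is positive for $0\le\omega<2\pi$. The Hadamard product is therefore $\Phi=\prod_j(1-\omega^2/\omega_j^2)$, with all $\omega_j\ge2\pi$.

*(d) The tail of $\Phi$.* The function $S(z)=z\int_z^\infty y^{-2}\sin^2y\,dy$ is at most $\frac34$. For $z\ge1$, rotating the contour gives $|\int_z^\infty y^{-2}e^{2iy}dy|\le1/(2z^2)$, so $S\le\frac12+\frac1{4z}$. For $z<1$, note that $S(0+)=0$ and that $S=\sin^2z<\frac34$ at any stationary point. Minkowski's inequality now gives

$$\int_\omega^\infty\Phi^2d\omega'\le\frac{3|\mu|^2}{\omega}.$$

For $\omega\ge2\pi$, facts (a), (b) and (d) imply

$$\omega M(\omega)\ge1-3(1.27)^2\left(\frac16+\frac1{4\pi^2}\right)>0.$$

For $0<\omega<2\pi$, fact (c) shows that $\Phi^{-2}$ is a power series in $\omega^2$ with positive coefficients. Hence $m/\Phi^2=(\Phi^{-2}-1)/\omega^2-q$ is increasing. On this interval $M'=-m$ can change sign only from positive to negative, so $M\ge\min[M(0),M(2\pi)]=0$. Thus $M\geq0$ for all $\omega\geq0$.

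Now let $\chi$ be even and nondecreasing in $|\omega|$, with $|\chi|\le C(1+|\ln|\omega||)$. Since $M=O(\omega)$ at zero and $M=O(1/\omega)$ at infinity, integration by parts gives

$$\int\chi m\,d\omega=2\int_0^\infty M\,d\chi\ge0.\tag{32}$$

By Eq. (4),

$$\ell=\ell_c+\left[\ln k_c-\tfrac12\ln(k^2+\beta^2/\omega^2)\right]-\ln|\Lambda| ,$$

and the bracket increases with $|\omega|$. Also $m<1/\omega^2$ almost everywhere. Eqs. (5), (6) and (32) therefore show that every string-stable design has

$$h-1>\frac1\pi\int\lambda m\,d\omega=\frac1\pi\int\ell m\,d\omega\ge\Theta+\frac1\pi\int m\ln\frac1{|\Lambda|}\,d\omega.\tag{33}$$

If $|\Lambda(i\omega)|$ does not increase with $|\omega|$, the last integral is nonnegative by Eq. (32).

To show that the bound is sharp, consider $\ell=j(\ell_c+\epsilon)$ with $j=1$ or $2$ and $\epsilon>0$. Then $Q(u)\ge j\epsilon\|u\|^2$. The right side of Eq. (31) is at most $\frac12$ for every $p$, so Eq. (26) gives $J\le j(\Theta+\epsilon/2)$ for $c=1$. Hence $B$ exceeds a positive multiple of $c^2+\|u\|^2$ whenever

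$$h>1+j(\Theta+\epsilon/2).\tag{34}$$

By the bound following Eq. (9), this remains true after a sufficiently small $L^1$ change in $\ell$.

For a pure dead time, $\Lambda_0=1$, choose $k=k_ce^{-\epsilon}$. Then $\ell$ differs from $\ell_c+\epsilon$ by a function of $L^1$ norm $\pi\beta/k$. By Result 1, every $h>1+\Theta$ is attainable with small enough $\epsilon$ and $\beta$.

A first-order lag, $\Lambda_0=1/(1+Ts)$, adds $\frac12\ln(1+T^2\omega^2)$ to $\ell$. Since $m_E\le c^2/\omega^2$, this raises $J$ by at most $Tc^2$. Every $h>1+\Theta+T$ is therefore attainable.

Alternatively, choose $\beta=k_c^2e^{-2\epsilon}$ and $k=\beta T$. Then $\ell=2(\ell_c+\epsilon)$ exactly, and every $h>1+2\Theta$ is attainable. Because $\int m\,d\omega=0$, the last term of Eq. (33) equals $(2\pi)^{-1}\int m\ln(T^{-2}+\omega^2)\,d\omega$, which tends to $\Theta$ as $T\to\infty$.

Restoring the unit of time gives the main result.

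**Result 2.** *If the response of Sec. 2 has $|\Lambda(i\omega)|$ nonincreasing in $|\omega|$, every string-stable design of the form (1) has*

$$h>(1+\Theta)\tau>1.3\,\tau .\tag{35}$$

*Let $h_{min}$ be the infimum of string-stable headway times over $k$, $\beta$ and the filter. For a pure dead time, $h_{min}=(1+\Theta)\tau$. With a first-order lag $T$,*

$$(1+\Theta)\tau\le h_{min}\le(1+\Theta)\tau+\min(T,\Theta\tau)<1.62\,\tau,\tag{36}$$

*and $h_{min}/\tau\to1+2\Theta$ as $T/\tau\to\infty$.*

## 7. Disturbance reduction

Return to the general response and fix $k$, $\beta$ and $h>h_*$. Eq. (11) with $E=E_*$ reads

$$\frac1\pi\int\lambda\frac{|E_*|^2}{\omega^2}d\omega=h-h_*\tag{37}$$

for every string-stabilizing filter. The excess headway thus fixes a total amount of attenuation, which the filter distributes over frequency.

Let the leading vehicle have acceleration $a_0\in L^1\cap L^2$, with $\Delta v=\int a_0\,dt\neq0$. If the platoon starts in equilibrium,

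$$\int a_n^2\,dt=\frac1{2\pi}\int e^{-2n\lambda}|\hat a_0|^2d\omega.\tag{38}$$

Minimizing this subject to Eq. (37) is a water-filling problem. For $z_c>0$ let $\Psi(z)=\ln^+(|z|/z_c)$. Then

$$\int e^{-2\Psi}dz=4z_c,\qquad\int\frac{\Psi}{z^2}dz=\frac2{z_c}.$$

Furthermore, $\eta=\Psi(z)$ minimizes $e^{-2\eta}+2z_c^2\eta/z^2$ over $\eta\ge0$.

For the lower bound, take $z_c=2/[\pi(h-h_*)]$ and $\eta(z)=n\lambda(z/n)$, and fix $N$. Since $E_*(0)=1$, Eq. (37) gives $\int_{-N}^N\eta z^{-2}dz\le2/z_c+o(1)$ as $n\to\infty$, uniformly over filters. Hence

$$\int_{-N}^Ne^{-2\eta}dz\ge\int_{-N}^N\left(e^{-2\Psi}+\frac{2z_c^2\Psi}{z^2}\right)dz-4z_c-o(1).$$

Insert this in Eq. (38), and let first $n$ and then $N$ tend to infinity. For any sequence of string-stabilizing filters, $\liminf n\int a_n^2dt\ge2z_c(\Delta v)^2/\pi$.

For the upper bound, take any $z_c>2/[\pi(h-h_*)]$ and $\psi(\omega)=n^{-1}\min[\Psi(n\omega),\ln n]$. Since $|\hat p_0|\le1$,

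$$\left[\frac1\pi\int\psi\frac{|E|^2}{\omega^2}d\omega\right]^{1/2}\le|c|\sqrt{\frac2{\pi z_c}}+\|u\|\sqrt{\frac{2\ln n}n}.$$

By Eq. (14), $B(E)-2c^2/(\pi z_c)$ exceeds a positive multiple of $c^2+\|u\|^2$. So Eq. (17) holds for large $n$, and Sec. 4 supplies a filter with $e^{-2n\lambda}\le e^{-2\Psi(n\omega)}+n^{-2}$. Eq. (38) and dominated convergence give $\limsup n\int a_n^2dt\le2z_c(\Delta v)^2/\pi$. Letting $z_c$ decrease to its limit makes the two bounds agree.

**Result 3.** *For fixed $k$, $\beta$ and $h>h_*$, with the infimum taken over string-stabilizing filters separately for each $n$,*

$$\inf_\xi\int a_n^2\,dt\ \sim\ \frac{4(\Delta v)^2}{\pi^2\,n\,(h-h_*)},\qquad n\to\infty.\tag{39}$$

By comparison, a fixed design with $\lambda=t_2^2\omega^2+\cdots$, as in the error-function law of Davis (2013), reduces this integral no faster than $n^{-1/2}$.

## 8. Conclusions

For a known powertrain response made up of a dead time and a minimum-phase factor, the question of whether a stable acceleration-feedback filter can produce string stability is decided by one number, $h_*$. Above it, a finite-memory filter suffices and the zero-frequency gain has no lower limit. The excess $h-h_*$ determines the best disturbance reduction in a long platoon.

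When the other gains are also optimized, the limiting headway is about 1.30 dead times for a pure delay. It stays below 1.62 dead times for any first-order lag. No response whose magnitude is nonincreasing in frequency does better than the pure delay.

These results concern the linear algorithm of Eq. (1). They do not cover unstable filters, freely designed filters on the radar signals, or communication between vehicles. The proof in Sec. 4 gives no bound on the memory or gain of the filter as $h$ approaches $h_*$.

**References**

Bekiaris-Liberis, N., Roncoli, C., Papageorgiou, M., 2018. Predictor-based adaptive cruise control design. IEEE Transactions on Intelligent Transportation Systems 19, 3181-3195.

Boas, R. P., 1954. Entire Functions. Academic Press, New York.

Chen, H., Weth, T., 2019. The Dirichlet problem for the logarithmic Laplacian. Communications in Partial Differential Equations 44, 1100-1139.

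Davis, L. C., 2012. Stability of adaptive cruise control systems taking account of vehicle response time and delay. Physics Letters A 376, 2658-2662.

Davis, L. C., 2013. The effects of powertrain mechanical response on the dynamics and string stability of a platoon of adaptive cruise control vehicles. arXiv:1301.1959.

Freudenberg, J. S., Looze, D. P., 1987. A sensitivity tradeoff for plants with time delay. IEEE Transactions on Automatic Control 32, 99-104.

Ganesh, C., Pearson, J. B., 1986. Design of optimal control systems with stable feedback. In Proceedings of the American Control Conference, pp. 1969-1973.

Gumussoy, S., Özbay, H., 2009. Sensitivity minimization by strongly stabilizing controllers for a class of unstable time-delay systems. IEEE Transactions on Automatic Control 54, 590-595.

Hernández-Santamaría, V., Jarohs, S., Saldaña, A., Sinsch, L., 2023. FEM for 1D-problems involving the logarithmic Laplacian: error estimates and numerical implementation. arXiv:2311.13079.

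Krein, M. G., Langer, H., 2014. Continuation of Hermitian positive definite functions and related questions. Integral Equations and Operator Theory 78, 1-69.

Ma, G., Pagilla, P. R., Darbha, S., 2025. Parasitic actuation delay limits the minimum employable time headway in connected and autonomous vehicles. arXiv:2509.20722.

Makhoul, J., 1981. On the eigenvectors of symmetric Toeplitz matrices. IEEE Transactions on Acoustics, Speech, and Signal Processing 29, 868-872.

Middleton, R. H., Braslavsky, J. H., 2010. String instability in classes of linear time invariant formation control with limited communication range. IEEE Transactions on Automatic Control 55, 1519-1530.

Reed, M., Simon, B., 1978. Methods of Modern Mathematical Physics IV: Analysis of Operators. Academic Press, New York.

Seiler, P., Pant, A., Hedrick, K., 2004. Disturbance propagation in vehicle strings. IEEE Transactions on Automatic Control 49, 1835-1842.

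Tuck, E. O., 1964. Some methods for flows past blunt slender bodies. Journal of Fluid Mechanics 18, 619-635.

Wijnbergen, P., de Haan, R., Lefeber, E., 2025. Analysis and experimental validation of decentralized controllers for delayed spacing policies in vehicle-platooning. arXiv:2508.14587.

Xiao, L., Gao, F., 2011. Practical string stability of platoon of adaptive cruise control vehicles. IEEE Transactions on Intelligent Transportation Systems 12, 1184-1194.

Zhou, J., Peng, H., 2005. Range policy of adaptive cruise control vehicles for improved flow stability and string stability. IEEE Transactions on Intelligent Transportation Systems 6, 229-237.
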